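\documentclass[aps,pra,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}

\begin{document}

\title{Classical-quantum mixing and the refutation threshold of random $k$-satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random classical $k$-SAT on $N$ variables becomes unsatisfiable at a linear number of clauses, yet the sum-of-squares (SoS) hierarchy needs about $N^{k/2}$ clauses to prove this efficiently. Random quantum 3-SAT can be refuted with $O(N)$ clauses. We determine the crossover in the mixed ensemble of Potirniche, Laumann and Sondhi. For every fixed $k\ge3$, at clause density $\alpha=N^a$ and quantum fraction $\beta=N^{-b}$, we find the exact boundary in the $(a,b)$ plane between a region that is refuted at constant SoS degree, and in classical polynomial time, and a region that requires degree $N^{\Omega(1)}$. A sublinear set of quantum clauses, satisfiable on its own, can cut the number of classical clauses needed by a factor of nearly $\sqrt N$ for $k=3,4$, and nearly $N$ for $k\ge5$. For $k=3$ and $\alpha\le N^{1/2-\epsilon}$ we locate the transition at $\alpha=\Theta(\beta^{-1/2})$. Any efficient refutation below it, by any method, would refute classical random 3-SAT below the $N^{3/2}$ barrier.
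\end{abstract}

\maketitle

A random constraint problem with many more clauses than variables almost never has a solution. Proving this for the instance in hand, a task called refutation, is a central problem of average-case complexity. For classical $k$-SAT, efficient refutation is known from about $N^{k/2}$ clauses on \cite{AOW}, and the SoS hierarchy provably fails below that scale \cite{Grigoriev,Schoenebeck,KMOW}. Feige's hypothesis \cite{Feige} and its stronger forms assert that no efficient algorithm can close the gap. Quantum satisfiability (QSAT) behaves very differently. Although it contains SAT in the worst case, Chan and Xu \cite{ChanXu} recently showed that random 3-QSAT can be refuted at constant clause density.

Potirniche, Laumann and Sondhi \cite{PLS} introduced an ensemble that joins these limits by making a fraction $\beta$ of the clauses quantum. They found its SAT-UNSAT boundary for $k=2$, where every instance is easy. Their larger aim was to follow the change in computational difficulty from the classical end to the quantum end, and so to learn where the hard instances lie. That question begins at $k=3$.

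Here we answer it for refutation by the SoS hierarchy. For every $k\ge3$ we obtain the boundary between the easy and hard regions (Fig.~\ref{fig}) from matching upper and lower bounds on its exponent. The quantum clauses start to matter once there are about $\sqrt N$ of them, long before they conflict with one another. Each one prevents at least one of its qubits from holding a definite bit, and the resulting shortage of true literals is visible to spectral methods. We first define the problem and state the results. We then solve a one-clause problem that fixes the shape of the boundary, prove the two bounds, and end with some open questions.

\begin{figure}[h]
\begin{tikzpicture}[scale=2.3]
\draw[->] (0,0)--(2.6,0) node[right]{$b$};
\draw[->] (0,0)--(0,1.7) node[above]{$a$};
\foreach \x in {1,2} \draw (\x,0)--(\x,-.03) node[below]{$\x$};
\foreach \y in {0.5,1,1.5} \draw (0,\y)--(-.03,\y) node[left]{$\y$};
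\draw[thick] (0,0)--(1,.5)--(2.4,.5) node[right]{$k=3$};
\draw[thick] (0,0)--(.5,.5)--(1.5,1)--(2.4,1) node[right]{$k=4$};
\draw[thick] (.5,.5)--(1.4,1.2)--(2,1.5)--(2.4,1.5) node[right]{$k=5$};
\draw[dashed] (.5,.5)--(1.6,1.6);
\node at (.45,1.2) {easy}; \node at (1.7,.22) {hard};
\end{tikzpicture}
\caption{The refutation boundary $a_c(b)$ for $\alpha=N^a$ and $\beta=N^{-b}$. Below the diagonal, the quantum clauses alone are satisfiable.}
\label{fig}
\end{figure}

\head{Refutation and the mixed ensemble}
Fix $k\ge3$. An instance on $N$ qubits is a Hamiltonian $H=\sum_f\ket{\phi_f}\bra{\phi_f}$, and it is SAT if it has a zero-energy state. The number of clauses $f$ is Poisson with mean $\alpha N$. Each clause independently acts on a uniformly random ordered $k$-tuple of distinct qubits. With probability $\beta$ it is quantum, and $\ket{\phi_f}$ is Haar random. Otherwise $\ket{\phi_f}$ is a uniformly random computational basis state, and the clause is a disjunction of $k$ literals. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$.'' Whatever $\beta$ is, the instance is UNSAT w.h.p.\ once $\alpha$ exceeds a constant, since this holds for each kind of clause separately \cite{BMR}.

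A \emph{refutation algorithm} outputs UNSAT or gives up, and never outputs UNSAT on a SAT instance. The noncommutative SoS hierarchy \cite{PNA} is the standard family of semidefinite relaxations for this task. A \emph{pseudo-state of degree $D$} is a linear functional $\pE$ on the span of the operators that act on at most $2D$ qubits. It satisfies $\pE[1]=1$, and $\pE[X^\dagger X]\ge0$ whenever $X$ is a sum of operators on at most $D$ qubits each. Its restriction to any $D$ qubits is therefore a true state. An instance is \emph{refuted at degree} $D\ge k$ if no such functional has $\pE[H]=0$.

We call a choice of parameters \emph{easy} if w.h.p.\ the instance is refuted both at constant degree and by a classical polynomial-time algorithm. We call it \emph{hard} if, for some $\eta>0$, w.h.p.\ the instance is not refuted at degree $N^\eta$.

Put $u=2/(k+1)$ and $r=1-u$, and let $\bar k$ be the largest odd integer not exceeding $k$. For $k\ge5$, let $j_k$ be the least integer $j\ge0$ with
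\begin{equation}\label{jk}
jur+\bar k u^2/2>1+r^j .
\end{equation}
Thus $j_5=j_6=5$, $j_7=6$, $j_8=7$, and $j_k/k\to0.639\ldots$.

\begin{theorem}\label{main}
Fix $k\ge3$, $a>0$ and $b\ge0$, and let $\alpha=N^a$ and $\beta=N^{-b}$. Define
\[
a_c(b)=\min\Big\{\,b,\ \ \frac{k-2}{2},\ \ \frac{k-3+2b}{4},\ \ \frac{k-4+(j_k+2)b}{j_k+4}\,\Big\},
\]
where the last entry is omitted for $k=3,4$. The ensemble is easy if $a>a_c(b)$ and hard if $a<a_c(b)$.
\end{theorem}

In the proofs we write $N^{m/2}$ for the mean number of clauses and $N^{1-\theta}$ for the mean number of quantum clauses, so that $m=2a+2$ and $\theta=b-a$. The theorem then says that $\theta<0$ is easy, that $\theta\ge0$ with $m>m_c(\theta)$ is easy, and that $\theta>0$ with $m<m_c(\theta)$ is hard. Here
\begin{equation}\label{mc}
m_c(\theta)=\min\{\,k,\ \ k-1+2\theta,\ \ k-2+(j_k+2)\theta\,\},
\end{equation}
again without the last entry for $k=3,4$.

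For $k=3$ we can work at constant density, and can extend the evidence of hardness beyond SoS.

\begin{theorem}\label{three}
There are constants $c_0,C_0>0$ with the following properties. Let $k=3$, fix $\epsilon>0$, and let $\alpha$ and $\beta$ be any functions of $N$ with $1\le\alpha\le N^{1/2-\epsilon}$.

(i) If $\alpha^2\beta\ge C_0$, the ensemble is easy.

(ii) If $\alpha^2\beta\le c_0$ and $N$ is large, then with probability at least $0.9$ the instance is not refuted at degree $N^\eta$, where $\eta=\eta(\epsilon)>0$. Moreover, any polynomial-time refutation algorithm that succeeds here with probability $p$ yields a randomized one that succeeds with probability at least $p-0.1$ on classical random 3-SAT at density $2\alpha\lceil\ln N\rceil^3$.
\end{theorem}

In (ii), the classical formula has a Poisson number of clauses, each made of three independent uniform literals.

The known cases were the classical plateau $m=k$ \cite{AOW,Schoenebeck} and the constant-density refutation of the quantum clauses alone for $k=3$ \cite{ChanXu}. Together they refute the mixed ensemble at $\alpha\approx\min(\sqrt N,1/\beta)$. The correct scale turns out to be $\min(\sqrt N,1/\sqrt\beta)$.

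Our approach builds on the link between refutation and $d$-wise independent distributions on satisfying assignments \cite{Feige,AOW,BCK,KMOW}, which Ref.~\cite{CdX} extends to nonuniform marginals. The closest classical results concern formulas with a global imbalance constraint \cite{KOS,HMX}. In particular, Hsieh, Mohanty and Xu \cite{HMX} rule out unbalanced solutions, and certify that solutions are few, with $N^{(k-1)/2+\epsilon}$ clauses.

\head{The clause polynomial}
Both bounds rest on a linear program for a single classical clause. Let $t\in\{0,1\}^k$ record which of its literals are certainly true, so that $t=0$ is the pattern to be avoided. Let $\mu$ be the product measure under which $t_l$ has odds $r_l=\mu(t_l=1)/\mu(t_l=0)$. A literal on an ordinary qubit will have odds $1$. Of the $2k$ literals on the qubits of a generic quantum clause, at most $k-1$ can be certain. This corresponds to odds $(k-1)/(k+1)=r$.

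Every function of $t$ can be written uniquely as
\begin{equation}\label{rho}
\rho(t)=1-P(t)\prod_l(-1/r_l)^{t_l}
\end{equation}
with $P$ multilinear. We have $\rho(0)=0$ and $\rho\ge0$ exactly when
\begin{equation}\label{adm}
P(0)=1,\qquad (-1)^{|t|}P(t)\le\prod_l r_l^{t_l}\quad\text{for all }t .
\end{equation}
We call such a $P$ \emph{admissible}.

Two properties of Eq.~(\ref{rho}) will be used. First, $(-1/r_l)^{t_l}$ has mean zero under $\mu$. A monomial $\prod_{l\in O}t_l$ of $P$ thus contributes to $\rho$ a term with mean zero in each coordinate outside $O$. Second, $\rho\mu-\mu$ is proportional to $(-1)^{|t|}P(t)$. By Fourier expansion on the cube, $\rho\mu$ and $\mu$ therefore agree on all marginals of $d$ coordinates if and only if $\deg P<k-d$.

\begin{lemma}\label{dual}
Let $(j,d)$ be $(0,k)$, or $(1,k-1)$, or, for $k\ge5$, $(j_k,k-2)$. Take $r_l=r$ for $l\le j$ and $r_l=1$ otherwise. Then there is a polynomial $Q$ of degree at most $d$ with $\E_\mu Q=0$ and $Q(t)\ge1$ for all $t\neq0$.
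\end{lemma}

\begin{proof}
By the separating hyperplane theorem, it suffices to show that no distribution on the nonzero patterns has the $d$-coordinate marginals of $\mu$. Equivalently, we show that no admissible $P$ has degree below $k-d$. In the first case $P$ would vanish. In the second case $P=1$, which violates Eq.~(\ref{adm}) at $t=(1,1,0,\dots,0)$.

For the third case we first check that $\bar k/2<j_k\le\bar k$. If $j\le\bar k/2$, the left side of Eq.~(\ref{jk}) is at most $\bar ku/2<1$. At $j=\bar k$ it equals $2k\bar k/(k+1)^2$. For $k=5$ this is $25/18>1+(2/3)^5$, and for $k=6$ it is $60/49>1+(5/7)^5$. For $k\ge7$ it is at least $21/16>1+e^{-3/2}\ge1+r^{\bar k}$.

Now let $j=j_k$, and suppose that $P$ is linear and admissible. After symmetrizing, $P=1-g\sum_{l\le j}t_l-g'\sum_{l>j}t_l$. The patterns of weight two give $g\ge(1-r^2)/2=u-u^2/2$ and, if $j<\bar k$, also $g+g'\ge u$. The odd pattern whose first $\bar k$ entries are ones then gives
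\[
1+r^j\ \ge\ (2j-\bar k)g+(\bar k-j)(g+g')\ \ge\ jur+\bar ku^2/2 ,
\]
contrary to Eq.~(\ref{jk}).
\end{proof}

The next lemma will show that these are the only obstructions that matter. In its application, $s_l$ counts the quantum clauses in the connected cluster that contains the $l$th qubit. We write $s(O)=\sum_{l\in O}s_l$ and $s=\sum_l s_l$.

\begin{lemma}\label{primal}
Let $k\ge4$ and $\theta>0$, and let $s_1,\dots,s_k\ge0$ be integers. Suppose that $r_l=1$ if $s_l=0$, that $r_l=r$ if $s_l=1$, and that $r_l\ge1-2/k$ if $s_l\ge2$. Then there is an admissible $P$ whose monomials $\prod_{l\in O}t_l$ all satisfy
\begin{equation}\label{mon}
m_c(\theta)\le k-|O|+\theta\,[s+s(O)] .
\end{equation}
\end{lemma}

\begin{proof}
The constant monomial always satisfies Eq.~(\ref{mon}). If $s=0$, take $P=1$. If $s=s_l=1$, take $P=1-t_l$.

From now on $s\ge2$, so every linear monomial satisfies Eq.~(\ref{mon}). For $k=4$ all odds are at least $1/2$, and $P=1-3|t|/8$ is admissible.

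For $k\ge5$ and $s<j_k$, take $P=1-\sum_l g_lt_l$. Here $g_l=u^2/2$ if $s_l=0$, and $g_l=1-r^{s_l}-u^2/2$ otherwise. These coefficients obey
\[
g_l+g_{l'}\ge1-r^{s_l+s_{l'}},\qquad g_l\le s_lur+u^2/2 .
\]
For positive $s_l,s_{l'}$, the two inequalities follow from $(1-r^{s_l})(1-r^{s_{l'}})\ge u^2$ and from $1-r^{s_l}\le u[1+(s_l-1)r]$. The other cases are immediate. Put $y=\sum_l s_lt_l<j_k$. If $|t|$ is even, pair up its ones and use $1-\sum_i(1-z_i)\le\prod_i z_i$ for $z_i\in[0,1]$ to get $P(t)\le r^y$. If $|t|$ is odd, then
\[
-P(t)\le yur+\bar ku^2/2-1\le r^y
\]
by the minimality of $j_k$. Since $1-2/k\ge r^2$, we have $r_l\ge r^{s_l}$, and so $P$ is admissible.

For $k\ge5$ and $s\ge j_k$, put $y=\sum_{l:s_l>0}t_l$ and take $P=\binom{k-y}{2}/\binom k2$. Its quadratic monomials have $s(O)\ge2$, as Eq.~(\ref{mon}) requires. It vanishes for $y\ge k-1$, and otherwise
\[
0\le P=\prod_{i=0}^{y-1}\Big(1-\frac2{k-i}\Big)\le\Big(1-\frac2k\Big)^y\le\prod_l r_l^{t_l}.\qedhere
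\]
\end{proof}

\head{Upper bound on hard region}
Each argument in this part uses properties of the instance that hold w.h.p.\ and can be checked in polynomial time. From them it deduces that there is no zero-energy pseudo-state of some constant degree. A satisfying state would be such a pseudo-state, so the checks themselves form a refutation algorithm. A \emph{local function} is a real function of a bounded number of computational-basis bits.

We begin with the Cauchy-Schwarz certificate of Refs.~\cite{AOW,BM}, adapted to indices with unequal ranges.

\begin{lemma}\label{xor}
Fix $d$ and $\epsilon,\epsilon'>0$. Take a Poisson number, with mean $M$, of i.i.d.\ terms $f$. Each has independent uniform indices $v_l(f)\in[n_l]$, where $l\le d$ and $n_l\le N$, and an independent coefficient $\sigma_f\in[-1,1]$ of mean zero. Suppose that $M\ge N^{\epsilon}\max(N,\sqrt{n_1\cdots n_d})$, or that $d\le2$ and $M\ge C(\epsilon')N$. Then w.h.p.\ a polynomial-time test certifies that
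\[
\Big|\pE\sum_f\sigma_f\prod_{l\le d}y_{l,v_l(f)}\Big|\le\epsilon'M
\]
for all local functions $|y_{l,v}|\le1$ and all pseudo-states of large enough constant degree.
\end{lemma}

\begin{proof}
If $d\le2$, Hoeffding's inequality and a union bound show that the sum is $O(\sqrt{MN})$ for all choices of signs $y_{l,v}$. By Grothendieck's inequality the same bound holds, up to a constant, for its vector relaxation. That relaxation is a semidefinite program, and it covers the Gram matrix $\pE[y_{l,v}y_{l',v'}]$.

In general, let $z$ be the index with the largest range, $K$. Merge the other indices into two groups, always adding to the group of smaller range. The resulting ranges $I,J$ have ratio at most $K$. The sum becomes $\sum_z y_z\,x^TA_zx'$, where $x$ and $x'$ are vectors of local functions bounded by one. The $I\times J$ matrices $A_z$ have independent entries of mean zero, second moment at most $p=M/(IJK)$, and fourth moment at most $p+3p^2$. With $B=\sum_zA_z\otimes A_z^T$, Cauchy-Schwarz gives
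\[
\Big(\pE\sum_zy_z\,x^TA_zx'\Big)^2\le K\,\pE\big[(x\otimes x')^TB(x'\otimes x)\big]\le IJK\,\|B\| .
\]
It remains to show that $\|B\|=o(\Lambda)$, where $\Lambda=M^2/(IJK)\ge N^{2\epsilon}$.

The mean of $B$ is a multiple of a permutation matrix, with norm at most $Kp=\Lambda K/M=o(\Lambda)$. The matrices $\E[A_zA_z^T\otimes A_z^TA_z]$ and $\E[A_z^TA_z\otimes A_zA_z^T]$ are diagonal, with entries at most $IJp^2+p+3p^2$. Hence the matrix variance of $B$ is $O(\Lambda)$. Each $A_z$ is a Poisson sum of centered terms of norm at most one, with matrix variance at most $p\max(I,J)\le\sqrt\Lambda$. The matrix Bernstein inequality \cite{Tropp1} therefore gives $\E\max_z\|A_z\|^4=O(\Lambda\log^2N)$.

For independent centered $n\times n$ matrices $S_z$ whose sum has matrix variance $V$, one has \cite{Tropp2}
\[
\E\Big\|\sum_zS_z\Big\|=O\Big(\sqrt{V\log 2n}+\big(\E\max_z\|S_z\|^2\big)^{1/2}\log 2n\Big).
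\]
Thus $\E\|B-\E B\|=O(\sqrt\Lambda\log^2N)=o(\Lambda)$, and Markov's inequality finishes the proof.
\end{proof}

\emph{Dilute quantum clauses.} Assume that $\beta\le1/2$, and fix a pair $(j,d)$ and a polynomial $Q$ from Lemma~\ref{dual}. If $j>0$, assume also that $\alpha\beta N\to\infty$.

With constant probability, all the squared amplitudes of a Haar vector are at least $\gamma=2^{-k-1}$. W.h.p.\ we can therefore pick $jq$ disjoint quantum clauses of this kind, with $q=\Theta(N\min(\alpha\beta,1))$, covering at most $N/2$ qubits. We call their supports \emph{blocks} and divide them into classes $1,\dots,j$ of size $q$. Classes $j+1,\dots,k$ each consist of $\lfloor N/2k\rfloor$ further qubits, called \emph{sites}. A \emph{cell} is a block or a site.

Keep the classical clauses whose $l$th qubit lies in a cell of class $l$ for every $l$. Their number is Poisson with mean
\begin{equation}\label{M}
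M=\Theta\big(\alpha N(q/N)^j\big).
\end{equation}
A kept clause has independent uniform cells $v_1,\dots,v_k$, and an independent uniform literal within each cell.

Suppose that a zero-energy pseudo-state exists, and write $X_R$ for the measured bits on a bounded set $R$ of cells. Conditioned on outside bits, the state of a block is orthogonal to its forbidden vector. By Bessel's inequality, no outcome on the block then has probability above $1-\gamma$. Call a literal of a block $v$ \emph{sure}, given $X_R$, if its conditional probability of being false is below $\gamma/k$. It follows that $v$ has at most $k-1$ sure literals whenever $v\notin R$.

We want most kept clauses to contain a true site literal or a sure block literal. Correlations between blocks could prevent this. We remove them by a local version of the conditioning argument of Refs.~\cite{BRS,BH}.

For each block $v$ that lies in a kept clause, define random sets of cells, starting from $R_0(v)=\emptyset$. To draw $R_{\tau+1}(v)$, choose a uniform kept clause at $v$. Take its other $k-1$ cells, together with independent copies of $R_\tau(v')$ for all its blocks $v'$, including $v$. For bounded $\tau$ these sets have bounded size.

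The probability that $v\in R_\tau(v)$ is zero for $j=1$. For $j\ge2$ it is at most a constant times the largest fraction of the kept clauses at one block that pass through a given second block. We will use $j\ge2$ only when $q$ and $M/q$ are both $N^{\Omega(1)}$. This fraction is then $o(1)$ w.h.p., by the Chernoff bound.

Let $S$ denote Shannon entropy, and let $h_\tau$ be the mean of $\sum_{l\le j}S(X_{v_l}|X_{R_\tau(v_l)})$ over a uniform kept clause and independent sets $R_\tau(v_l)$. Since $0\le h_\tau\le k^2$, for any constant $T$ some $\tau<T$ has $h_\tau-h_{\tau+1}\le k^2/T$.

Let $Y$ consist of the bits on the sites of the clause and on all the sets $R_\tau(v_l)$. Consider the relative entropy of the law of $(X_{v_1},\dots,X_{v_j})$ given $Y$, with respect to the product of the laws of $X_{v_l}$ given $X_{R_\tau(v_l)}$. Its average over $Y$ is
\[
\sum_{l\le j}S(X_{v_l}|X_{R_\tau(v_l)})-S(X_{v_1},\dots,X_{v_j}|Y)
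\le\sum_{l\le j}\Big[S(X_{v_l}|X_{R_\tau(v_l)})-S\big(X_{v_l}\big|Y,(X_{v_{l'}})_{l'\neq l}\big)\Big].
\]
By the definition of $R_{\tau+1}$, the right side has mean $h_\tau-h_{\tau+1}$.

Suppose that, given $Y$, every site literal of the clause is false and no block literal is sure given its own $X_{R_\tau(v_l)}$. The product law then violates the clause with probability at least $(\gamma/k)^k$, while the true law never does. The relative entropy is therefore at least $(\gamma/k)^k$. Hence this event has mean probability at most $k^2(k/\gamma)^k/T$.

Fix a set $R(v)=R_\tau(v)$ for each block so that the mean probability of this event, plus the fraction of kept clauses having a block with $v\in R(v)$, is at most its expectation. Give each block a \emph{list} of exactly $k-1$ literals, as a function of $X_{R(v)}$, that includes all its sure literals if $v\notin R(v)$. The list of a site is its true literal. Let $t_l(f)$ indicate that the $l$th literal of $f$ is listed. We have shown that $t(f)=0$ with mean probability $O(1/T)+o(1)$. For large $T$, Lemma~\ref{dual} then gives
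\begin{equation}\label{big}
\pE\sum_fQ(t(f))\ge M/2 .
\end{equation}

On the other hand, $Q$ is a combination of products $\prod_{l\in A}(t_l-\E_\mu t_l)$ with $1\le|A|\le d$. Every list in class $l$ contains exactly the fraction $\E_\mu t_l$ of the literals of its cell. Number the literals $\ell$ of a cell from zero, and put $\chi_i(\ell)=\mathbf 1[\ell=i]-\mathbf 1[\ell=0]$ for $i\ge1$. Then
\[
\mathbf 1[\ell\text{ is listed at }v]-\E_\mu t_l=\sum_{i\ge1}y_{v,i}\,\chi_i(\ell),
\]
where the $y_{v,i}$ are local functions bounded by one. The left side of Eq.~(\ref{big}) is thus a fixed combination of sums of the form in Lemma~\ref{xor}, with $\sigma_f$ a product of values of the $\chi_i$. If that lemma applies to every set of at most $d$ classes, a small enough $\epsilon'$ contradicts Eq.~(\ref{big}).

Now let $\theta\ge0$ and $m>m_c(\theta)$. Then $\beta\to0$, and Eq.~(\ref{M}) gives $M^2=\Theta(N^{m-2j\theta})$. There are three cases.
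\begin{itemize}
\item If $m>k$, use $(j,d)=(0,k)$.
\item If $k-1+2\theta<m\le k$, then $\theta<1/2$. Use $(1,k-1)$. The exponent of $M^2$ exceeds $k-1\ge2$.
\item Otherwise $k\ge5$ and $k-2+(j_k+2)\theta<m\le k-1+2\theta$, so $j_k\theta<1$. Use $(j_k,k-2)$. Any $k-2$ class sizes have product $O(N^{k-2-(j_k-2)\theta})$. This exponent exceeds $2$, and the exponent of $M^2$ is larger still.
\end{itemize}
In each case Lemma~\ref{xor} applies, and the ensemble is easy.

\emph{Dense quantum clauses.} We next show that the ensemble is easy whenever $\alpha\beta\ge C_k$, for a constant $C_k\ge1$. This covers $\theta<0$. Following Chan and Xu \cite{ChanXu}, we use the rare clauses that lie close to product states. We combine them through an operator inequality that works for every $k$.

Put $\epsilon_0=1/4$, $\epsilon_l=\epsilon_{l-1}^3/4$, $\xi=\epsilon_k$ and $n=1/\xi$. For $i\in[n]$, let $E_i$ project onto $\cos(\pi i/n)\ket0+\sin(\pi i/n)\ket1$. A real unit vector has overlap of modulus below $\epsilon$ with at most $\epsilon n+1$ of these states. Hence
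\begin{equation}\label{fan}
\sum_{i\in A}E_i\succeq\epsilon^2(|A|-2\epsilon n)\qquad\text{for all }A\subseteq[n]\text{ and }\epsilon\ge\xi .
\end{equation}

Among the first $C_kN/2$ quantum clauses, give color $i$ to those with $\|\,\ket{\phi_f}\bra{\phi_f}-E_i^{\otimes k}\|<\xi$. The colors are mutually exclusive and have equal positive probabilities. An \emph{$l$-star} is a set of $n$ clauses, one of each color, that share their $l$th qubit and are otherwise disjoint. The number of clauses of each color with a given $l$th qubit is asymptotically Poisson, with mean proportional to $C_k$. Only $o(N)$ clauses share two qubits with another clause. So for large $C_k$, w.h.p.\ and for each $l$, we can greedily partition all but a fraction $\xi$ of the colored clauses into $l$-stars.

Let $z_l$ be the average over colored clauses of $\pE[E_i^{\otimes l}]$, where $i$ is the color and the operator acts on the first $l$ qubits of the clause. Within an $l$-star, the projectors $E_i^{\otimes(l-1)}$ act on disjoint qubits. Applying Eq.~(\ref{fan}) in each of their joint eigenspaces and summing over stars gives
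\[
z_l\ge\epsilon^2(z_{l-1}-\xi-2\epsilon).
\]
Starting from $z_0=1$ and taking $\epsilon=\epsilon_{l-1}$, we find that $z_l\ge4\epsilon_l$ for all $l$. Thus $z_k\ge4\xi$, whereas zero energy requires $z_k\le\xi$.

This completes the easy half of Theorem~\ref{main}. For Theorem~\ref{three}(i) we may now assume that $\alpha\beta<C_3$. For large $C_0$ we then have $\alpha\ge C_0/C_3$, $\beta\le1/2$ and $\alpha\beta N\to\infty$. With $(j,d)=(1,2)$, Eq.~(\ref{M}) gives $M=\Omega(NC_0/C_3)$, and the case $d\le2$ of Lemma~\ref{xor} applies.

\head{Lower bound on hard region}
We construct a pseudo-state from hidden variables, one for each connected cluster of quantum clauses. Clusters of different sizes occur in polynomially different numbers. We therefore need a weighted form of the theorem of Kothari, Mori, O'Donnell and Witmer \cite{KMOW}. We give a short proof, using closed sets of the kind introduced by Shelah and Spencer and by Hrushovski \cite{SS,Hrushovski}.

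Consider independent random variables $v$, each with finitely many values and with a weight $\omega_v\in(0,1]$. Write $\omega(A)=\sum_{v\in A}\omega_v$, and fix $c>0$. A \emph{constraint} $f$ is a nonnegative function $\rho_f$ of a nonempty set $\partial f$ of variables, of the form $\rho_f=1+\sum_O\rho_{f,O}$. Each term $\rho_{f,O}$ has mean zero in every variable of $\partial f\setminus O$, and each $O\subseteq\partial f$ that appears satisfies
\begin{equation}\label{cost}
\omega(\partial f)+\omega(O)\le2c .
\end{equation}
Let $e(A)$ count the constraints with $\partial f\subseteq A$. The function $\delta(A)=\omega(A)-c\,e(A)$ is submodular.

\begin{lemma}\label{psd}
Suppose that $\delta(A)\ge\zeta|A|$ whenever $|A|\le L$, where $0<\zeta\le1$. Then there are consistent probability distributions on the sets of at most $\zeta L/2$ variables, giving probability zero to $\rho_f=0$ for every $f$ within the set. Their expectation functional satisfies $\pE|g|^2\ge0$ whenever $g$ is a sum of functions of at most $\zeta^2L/4$ variables each.
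\end{lemma}

\begin{proof}
Call $A$ \emph{closed} if $|A|\le L$, $\delta(A)\le\zeta L/2$, and $\delta(B)>\delta(A)$ for every $B\supsetneq A$ with $|B|\le L$. Closed sets have size at most $L/2$, and the empty set is closed. Any set $C$ with $|C|\le\zeta L/2$ lies in a closed set of size at most $|C|/\zeta$. Indeed, take a maximal minimizer of $\delta$ among its supersets of size at most $L$, and use $\delta(C)\le|C|$.

If $A$ is closed and $|C|\le L/2$, submodularity gives
\[
\delta(C\cap A)\le\delta(C)+\delta(A)-\delta(C\cup A)\le\delta(C),
\]
with strict inequality unless $C\subseteq A$. It follows that the intersection of closed sets $A$ and $B$ is closed. First, $\delta(A\cap B)\le\delta(B)\le\zeta L/2$. Next, let $C\supsetneq A\cap B$ with $|C|\le L$. If $|C|>L/2$, then $\delta(C)>\zeta L/2$. Otherwise, intersecting $C$ with $A$ and then with $B$ lowers $\delta$ strictly.

Write $\rho_U=\prod_{\partial f\subseteq U}\rho_f$. We claim that if $A$ and $B$ are closed, $U\supseteq A\cup B$ and $|U|\le L$, then
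\begin{equation}\label{key}
\E_{U\setminus(A\cup B)}\,\rho_U=\prod_{f:\ \partial f\subseteq A\text{ or }\partial f\subseteq B}\rho_f .
\end{equation}
To see this, expand all the other factors of $\rho_U$. Apart from the right side of Eq.~(\ref{key}), each term involves a nonempty set $\mathcal F$ of these other constraints and a choice of $O_f$ for each. Let $V=\bigcup_{f\in\mathcal F}\partial f$. The term averages to zero unless every variable of $V\setminus(A\cup B)$ lies in two of the sets $\partial f$ or in some $O_f$. In that case
\[
\omega(V\setminus A)+\omega(V\setminus B)\le\sum_{f\in\mathcal F}\big[\omega(\partial f)+\omega(O_f)\big]\le2c|\mathcal F| .
\]
But $\delta(A\cup V)>\delta(A)$ gives $\omega(V\setminus A)>c|\mathcal F|$, and the same holds for $B$. This contradiction proves Eq.~(\ref{key}).

Taking $A=B=\emptyset$ shows that $\E\rho_U=1$. For a function $g$ of at most $\zeta L/2$ variables, define $\pE g=\E[g\rho_A]$, where $A$ is a closed set containing them. Two choices $A,A'$ give the same value, because Eq.~(\ref{key}) shows that each gives $\E[g\rho_{A\cup A'}]$. This defines the consistent distributions, and they avoid the zeros of each $\rho_f$.

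For positivity, consider the closed sets of size at most $\zeta L/4$. By the factorization in Eq.~(\ref{key}), any two of them, $A$ and $B$, are conditionally independent under $\pE$ given $A\cap B$. Let $\mathcal W_A$ be the space of functions on $A$ that are $\pE$-orthogonal to all functions on proper closed subsets of $A$. The functional $\pE$ is a true expectation on $A$. Orthogonal projection and induction on size therefore let us write any $g$ as in the statement in the form $\sum_Ag_A$, with $g_A\in\mathcal W_A$.

If $A\neq B$, then $A\cap B$ is a proper closed subset of one of them, say $A$. So $g_A$ has conditional mean zero given $A\cap B$, and conditional independence gives $\pE[\bar g_Ag_B]=0$. Hence $\pE|g|^2=\sum_A\pE|g_A|^2\ge0$.
\end{proof}

\begin{lemma}\label{sparse}
Suppose that the weights lie in a fixed finite subset of $(0,1]$, with at most $N^{\omega+o(1)}$ variables of weight $\omega$. Suppose also that, for a fixed $\epsilon>0$, each $e(A)$ is Poisson with mean $O(|A|^kN^{-c-4\epsilon})$. Then the hypothesis of Lemma~\ref{psd} holds w.h.p., with $L=N^{\epsilon/k}$ and a constant $\zeta>0$.
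\end{lemma}

\begin{proof}
For $|A|\le L$ the mean is at most $N^{-c-2\epsilon}$. The probability that $e(A)\ge\omega(A)/(c+\epsilon)$ is then at most $N^{-(1+\epsilon')\omega(A)}$, where $\epsilon'=\epsilon/(c+\epsilon)$. Summing over nonempty $A$ gives at most $\prod_v(1+N^{-(1+\epsilon')\omega_v})-1=o(1)$. So w.h.p.\ $\delta(A)\ge\epsilon'\omega(A)$ for all $|A|\le L$.
\end{proof}

We pass from hidden variables to qubits as follows. Suppose that an assignment $\lambda$ determines a product state $\ket\lambda$ in which each qubit depends on at most one variable. Then
\begin{equation}\label{lift}
X\longmapsto\pE\,\bra\lambda X\ket\lambda
\end{equation}
is a pseudo-state of degree $D=\lfloor\zeta^2L/4\rfloor$. Indeed, let $\ket{\lambda^A}$ be $\ket\lambda$ with each qubit in $A$ replaced by its orthogonal state. Then $\bra\lambda X^\dagger X\ket\lambda=\sum_A|\bra{\lambda^A}X\ket\lambda|^2$. If $X$ is a sum of operators on $D$ qubits, each of these amplitudes is a sum of functions of $D$ variables, so Lemma~\ref{psd} gives positivity.

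Now let $k\ge4$, $\theta>0$ and $m<m_c(\theta)$. Extra quantum clauses can only help a refutation. We may therefore lower $\theta$ to an irrational number in $(0,1)$ while keeping $m<m_c(\theta)$.

The expected number of connected sets of $s$ quantum clauses on $s(k-1)+1-x$ qubits is $O(N^{1-x-s\theta})$. So w.h.p.\ every component of the quantum hypergraph is a hypertree with $s<1/\theta$ clauses, and at most $N^{1-s\theta+o(1)}$ components have $s$ clauses. Isolated qubits count as components with $s=0$.

To each component we attach one variable of weight $1-s\theta$. It encodes a choice of one \emph{solver} qubit in each clause, and an independent fair bit for every qubit that is not a solver. If $s=1$, the solver is uniform among the $k$ qubits. If $s\ge2$, we root the hypertree at a qubit, and each clause picks its solver uniformly among its $k-1$ children.

The qubits that are not solvers are put in the basis states given by their bits. Going down from the root, each quantum clause imposes one homogeneous linear equation on its solver, and we choose a unit vector that satisfies it. The resulting product state satisfies all the quantum clauses.

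For a classical clause, let $t_l=1$ if its $l$th qubit is not a solver and its bit makes the literal true. If the component of that qubit has $s_l$ clauses, the odds of $t_l$ are as in Lemma~\ref{primal}. When the $k$ components are distinct, define $\rho_f$ by Eq.~(\ref{rho}), using the polynomial from that lemma. With $c=k-m_c(\theta)/2$, Eq.~(\ref{mon}) gives
\[
\omega(\partial f)+\omega(O)=k+|O|-\theta\,[s+s(O)]\le2c ,
\]
which is Eq.~(\ref{cost}).

If the clause meets some component more than once, retain one literal from each component. Apply Lemma~\ref{primal} with $s_l=0$ at the discarded positions, and then set $t_l=0$ there. This preserves admissibility and only lowers the left side of Eq.~(\ref{cost}).

Each tuple of qubits carries classical clauses at rate $O(N^{m/2-k})$, and $m/2-k<-c$. Components have bounded size, so Lemmas~\ref{sparse} and \ref{psd} apply. A classical clause has zero energy in $\ket\lambda$ unless $t=0$, and there $\rho_f$ vanishes. Thus Eq.~(\ref{lift}) is a zero-energy pseudo-state of degree $N^{\Omega(1)}$. This proves the hard half of Theorem~\ref{main} for $k\ge4$.

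\head{Reduction to classical 3-SAT}
For $k=3$ we show that the quantum clauses can be absorbed into a classical formula. Fix a small $\kappa>0$, assume that $1\le\alpha\le N^{1/2-\epsilon}$ and $\alpha^2\beta\le\kappa/4$, and put $w=\lfloor\kappa N/\alpha\rfloor$.

Let $W$ initially be the set of qubits in quantum clauses. W.h.p.\ it has at most $w$ elements. As long as some clause has exactly two qubits in $W$, add its third qubit. If $w$ qubits are added, then they and the initial set together contain $w$ classical clauses. The probability that such a set exists is at most
\[
\binom Nw\Big(\frac{e\alpha N(2w/N)^3}{w}\Big)^w\le(8e^2\kappa)^w=o(1).
\]
So w.h.p.\ the process stops with $|W|\le2w$.

In the same way, the probability that some $n\le2w$ qubits contain at least $n$ clauses is at most $\sum_{1\le n\le2w}(e^2\alpha n/N)^n=o(1)$. By Hall's theorem, the clauses inside $W$ can then be matched to distinct qubits of their own. Generic rank-one clauses with such a matching have a satisfying product state \cite{LLMSS}. By compactness the same holds for arbitrary forbidden vectors. Fix such a state on $W$.

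Given $W$ and the clauses inside it, the remaining clauses form a Poisson process of classical clauses that meet $W$ at most once. From those that meet $W$, delete the literal in $W$. The resulting 2-clauses form a random multigraph of mean degree at most $13\kappa$ on the other qubits. With probability $1-O(\kappa^2)-o(1)$ it is a forest whose trees have at most $K=\lceil\ln N\rceil$ vertices.

Root each tree, counting isolated vertices as trees. Express every bit as the bit of its root or its negation, in such a way that the two literals of each 2-clause are opposite. This substitution satisfies every clause that meets $W$ once.

The clauses disjoint from $W$ have not yet been examined. We generate them from an independent classical random formula $F$, on $N$ variables and of density $2\alpha K^3$. Give each literal occurrence in $F$ an independent uniform label $i\in[K]$. If its variable is the root of a tree with at least $i$ vertices, replace it by the literal on the $i$th vertex that equals it under the substitution. Discard a clause if some literal has no replacement, or if two replacements use the same qubit.

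Every ordered triple of literals on distinct qubits outside $W$ now appears independently, at Poisson rate
\[
\frac{2\alpha K^3N}{(2NK)^3}=\frac{\alpha}{4N^2}.
\]
Thin this to the required rate $(1-\beta)\alpha/[8(N-1)(N-2)]$. The result is a correctly distributed mixed instance, and each of its clauses disjoint from $W$ becomes a clause of $F$ under the substitution.

If $F$ is satisfiable, the mixed instance is therefore SAT. The construction takes polynomial time and does not need to find the state on $W$. The size, matching and forest conditions can be checked along the way, and we give up if any of them fails. This proves the reduction in Theorem~\ref{three}(ii), with $c_0=\kappa/4$ for a small enough $\kappa$.

For the SoS bound, give the variables of $F$ fair bits and weight one, and take $c=3/2$. In each clause retain one literal per variable, and use Eq.~(\ref{rho}) with $P=1$. Lemmas~\ref{sparse} and \ref{psd} apply, since $2\alpha K^3\le N^{1/2-\epsilon/2}$ for large $N$. The substitution, the fixed state on $W$ and Eq.~(\ref{lift}) then give a zero-energy pseudo-state of degree $N^\eta$, where $\eta$ depends only on $\epsilon$. This completes Theorem~\ref{three}.

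Finally, if $0<a<a_c(b)=\min(b/2,1/2)$, then $\alpha^2\beta\to0$. We may take $\kappa$ arbitrarily small, so the pseudo-state exists w.h.p. This completes Theorem~\ref{main}.

\head{Concluding remarks}
The refutation threshold moves continuously, at the level of exponents, between the classical and quantum limits of the mixed ensemble. Where the quantum clauses are dilute, it shows an insensitivity to the projectors that recalls the geometrization theorem for QSAT \cite{LMSS}. Our lower bounds hold for any forbidden vectors, and the upper bound for $\theta\ge0$ uses only that their amplitudes are bounded away from zero. Equation~(\ref{mc}) therefore also gives the threshold for $\theta>0$ when every quantum clause forbids $\ket+^{\otimes k}$.

Several questions remain. For $k\ge4$ we have proved hardness only for the SoS hierarchy, and a reduction like the one for $k=3$ would be valuable. For $k=3$ we do not know whether the transition occurs at a sharp value of $\alpha^2\beta$. Lastly, our pseudo-states are built from product states, so the hard region found here owes its difficulty to the classical clauses. Whether mixing can make it hard to find entangled solutions on the SAT side is open.

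\end{document}
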